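# A Second Threshold for Relay Assisted Multiple Access with MPR under Time-Correlated Rayleigh Fading

Claude

*Autonomous unpublished manuscript*

**Abstract.** Pappas, Ephremides and Traganitis analyzed a half-duplex relay that assists saturated random access users, with multi-packet reception (MPR) and fading that is independent across slots. Above one threshold on the relay's transmission probability $q_0$, its queue is stable with a geometric tail and the throughput does not depend on $q_0$. We determine how far these conclusions extend when the links are independent Rayleigh processes with a common, arbitrary Doppler spectrum. Under Clarke's spectrum the stability threshold is unchanged, but every such network has a second, strictly larger threshold. Between the two, the queue exceeds $x$ with probability $e^{-\Theta(\sqrt x)}$. Above the second, the tail is geometric, but sufficiently slow fading causes a loss of relayed throughput, which in an example is almost total. We also give necessary and sufficient conditions on the spectrum for the original conclusions, and the exact heavy-traffic growth of the average queue under Clarke's spectrum.

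**Keywords:** Relay, MPR, Random Access, Doppler Spectrum, Queue Tail

## 1. Introduction

This work concerns the network of Pappas, Ephremides and Traganitis [1], in which a half-duplex relay forwards the packets that the destination missed. They show that the relay's queue is stable when its transmission probability $q_0$ exceeds a threshold $q_{0min}$. The generating function of the queue is rational, so its tail is geometric. Its mean is $O(1/\epsilon)$, where $\epsilon$ is the downward drift of a nonempty queue. The throughput is the same for all stable $q_0$, so raising $q_0$ shortens the queue at no cost.

Later works treat a full-duplex relay [2], two relays [3] and adaptive relays [4], again with memoryless channels. Effective capacity analysis [5] describes a wireless queue by the exponential decay rate of its tail, and was extended to relays under block fading in [6]. Physical fading is correlated in time, and its standard model is due to Clarke [7]. We know of no earlier analysis of the scheme of [1] under that model.

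Long-range dependent traffic is known to produce non-exponential queue tails [8, 9]. Here all access decisions are memoryless, and any such tail comes from the channel. We use several existing ideas:

- Shifting the mean of a strongly correlated Gaussian field gives unusually likely large deviations [10]; see [11] for related anomalous scaling.
- Central limit theorems for functions of Gaussian sequences, including the normalization $\sqrt{T\ln T}$, go back to [12]. Heavy-traffic limits for queues with Gaussian input are given in [13].
- Stability under ergodic input is due to Loynes [14]. The idea that slow modulation harms a queue goes back to Ross [15].

We keep the protocol and the one-slot channel law of [1], with any number of asymmetric users. The links are independent and share a Doppler spectrum $F$. For every such network we prove the following classification.

| Property under independent fading | Holds exactly when | Clarke |
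|---|---|---|
| Stability for all $q_0>q_{0min}$ | $F$ has no atoms | holds |
| Average queue $O(1/\epsilon)$ | $F$ has a square-integrable density | fails |
| Geometric tail for all $q_0>q_{0min}$ | $F$ has a bounded density | fails |
| Relayed throughput independent of $q_0$ at every destination noise level (among atomless $F$) | $F$ is uniform | fails |

The main result is a second threshold $q_{0R}\in(q_{0min},1)$. It is the supremum of $q_{0min}$ over all ways of adding line-of-sight components to the links. A Clarke channel imitates such components for $T$ slots with probability at least $e^{-C\sqrt T}$. This floods the relay if $q_0<q_{0R}$. Under slow fading, taking $q_0\ge q_{0R}$ costs relayed throughput.

Section 2 gives the model, and Section 3 states and proves the results. Section 4 evaluates the thresholds for the parameters of [1], and Section 5 concludes.

## 2. System Model

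### 2.1 Network Model

There are $n\ge1$ saturated users, a relay $0$ and a destination $d$. In each slot, user $i$ transmits with probability $q_i\in(0,1)$. The relay draws a Bernoulli($q_0$) variable $\xi_t$ and transmits if $\xi_t=1$ and its queue size $Q_t$ is positive. Otherwise it listens, and stores each packet that it decodes and the destination does not.

All access decisions are independent of each other and of the fading. Acknowledgements are immediate and reliable, the buffer is infinite, and $Q_0=0$.

### 2.2 Physical Layer Model

The received power on link $\ell$ in slot $t$ is $g_\ell|h_\ell(t)|^2$, where $g_{i0},g_{0d}>0$ and $g_{id}\ge0$. Receiver $j$ has noise power $\eta_j>0$ and decodes every packet whose SINR is at least $\gamma_j>0$.

The $h_\ell$ are independent stationary circular complex Gaussian sequences with
$$\mathbb E\,h_\ell(t+k)\overline{h_\ell(t)}=\rho(k)=\int e^{iky}F(dy),$$
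where $F$ is a probability measure on the circle. Uniform $F$ is the model of [1]. We write $h(t)=(h_\ell(t))_\ell$, and $G$ for a vector with the law of $h(t)$.

Let $K(y)$ be the supremum of $F(D)$ over arcs $D$ of length $y$, and let
$$\sigma_T^2=\sum_{t,t'=1}^T|\rho(t-t')|^2=\iint\Big|\sum_{t=1}^Te^{it(y-y')}\Big|^2F(dy)F(dy').\tag{1}$$
The ratio $\sigma_T^2/T$ is nondecreasing, with limit $\sum_{k\in\mathbb Z}|\rho(k)|^2$.

In Clarke's model $\rho(k)=J_0(\omega k)$, where $\omega>0$ is $2\pi$ times the maximum Doppler frequency times the slot length. The density of $F$ then has inverse square root singularities, and $J_0(x)^2=(1+\sin2x)/(\pi x)+O(x^{-2})$. Hence
$$K(y)\asymp\sqrt y\quad(y\to0),\qquad \sigma_T^2\sim\frac{2}{\pi\omega}T\ln T.\tag{2}$$

## 3. Analysis

Let $A_t\le n$ be the number of packets that the relay would store by listening in slot $t$. Let $S_t$ indicate that its packet would be decoded if it transmitted. Put
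$$a(z)=\mathbb E[A_t\mid h(t)=z],\qquad s(z)=\mathbb E[S_t\mid h(t)=z].$$
These functions depend only on the moduli $|z_\ell|$. Their means $\lambda_0=\mathbb Ea(G)$ and $\mu_0=\mathbb Es(G)$ are positive and do not depend on $F$. The quantities of [1] are
$$\lambda_1=(1-q_0)\lambda_0,\quad \mu=q_0\mu_0,\quad q_{0min}=\frac{\lambda_0}{\lambda_0+\mu_0},\quad \lambda^*=\frac{\lambda_0\mu_0}{\lambda_0+\mu_0},$$
where $\lambda^*$ is the relayed throughput under independent fading. We also write
$$\epsilon=\mu-\lambda_1,\qquad \pi_0=\prod_{i=1}^n(1-q_i),\qquad v=e^{-\gamma_d\eta_d/g_{0d}}.$$
Positive constants $c,C$ may depend on the network and on $F$. They depend on $q_0$ only in Section 3.3.

### 3.1 Gaussian tools

We use the following known facts.

**(G1)** (Mehler's formula; see [16].) For bounded $f,f'$, the correlation of $f(h(0))$ and $f'(h(k))$ is at most $|\rho(k)|$ in absolute value. If $f$ depends only on the moduli, then
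$$\operatorname{Cov}\big(f(h(0)),f(h(k))\big)=\sum_{j\ge1}b_j|\rho(k)|^{2j}.$$
The $b_j\ge0$ depend only on $f$ and sum to $\operatorname{Var}f(G)$, and $b_1=\sum_\ell(\mathbb E[f(G)(|G_\ell|^2-1)])^2$.

**(G2)** (Wiener's lemma.) $\sigma_T^2/T^2\to\sum_yF(\{y\})^2$.

**(G3)** ([17, Theorem 1].) Suppose that the covariance matrix of centered jointly Gaussian vectors $Y_1,\dots,Y_T$ is at most $p$ times its block diagonal. Then $\mathbb E\prod_tf_t(Y_t)\le\prod_t\|f_t(Y_t)\|_p$ for measurable $f_t\ge0$.

**(G4)** (Nelson's hypercontractivity; see [16].) If $Y,Y^*$ are independent copies of a centered Gaussian vector, then
$$\big\|\mathbb E[\Phi(\sqrt{1/3}\,Y+\sqrt{2/3}\,Y^*)\mid Y]\big\|_4\le\|\Phi(Y)\|_2.$$

**(G5)** (Gaussian concentration.) An $L$-Lipschitz function of a standard Gaussian vector exceeds its mean by $x$ with probability at most $e^{-x^2/(2L^2)}$.

### 3.2 Queue dynamics and stability

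Set $I_t=\mathbf 1\{Q_t=0\}$, $X_t=(1-\xi_t)A_t-\xi_tS_t$ and $J_t=\xi_t(A_t+S_t)I_t$. The queue evolves as
$$Q_{t+1}=Q_t+X_t+J_t.\tag{3}$$
We have $X_t\in[-1,n]$ and $\mathbb EX_t=-\epsilon$. The conditional mean of $X_t$ given the fading is $\phi(h(t))$, where $\phi=(1-q_0)a-q_0s$. Define
$$Z_T=\sum_{t=1}^TX_t,\qquad \bar Z_T=Z_T+\epsilon T,\qquad M=\sup_{T\ge0}Z_T.$$

Let $W_0=0$ and $W_{t+1}=(W_t+X_t)^+$. Then $W_t\le Q_t\le W_t+n$ by induction. Indeed, if $Q_t=0$, then $W_{t+1}=(1-\xi_t)A_t\le A_t=Q_{t+1}\le n$. If $Q_t>0$, then $Q_{t+1}=Q_t+X_t\ge0$, which preserves both inequalities.

The sequence $\overline{h(-t)}$ has the law of $h$, so $X$ is reversible and $W_t$ has the law of $\max_{T\le t}Z_T$. Therefore
$$\mathbb P(M>x)\le\liminf_t\mathbb P(Q_t>x)\le\sup_t\mathbb P(Q_t>x)\le\mathbb P(M>x-n).\tag{4}$$
The queue is *stable* if the laws of $Q_t$ are tight, which by (4) means that $M<\infty$ almost surely. We write $\mathbb P(Q>x)=\limsup_t\mathbb P(Q_t>x)$ and $\overline Q=\limsup_t\mathbb EQ_t$. Thus $\mathbb EM\le\overline Q\le\mathbb EM+n$.

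Differentiating the exponential density of the received power gives
$$\alpha_\ell:=\mathbb E[\phi(G)(|G_\ell|^2-1)]=g_\ell\frac{\partial(\lambda_1-\mu)}{\partial g_\ell}.\tag{5}$$

**Lemma 1.** *For every $F$ and $q_0\ge q_{0min}$, we have $\|\bar Z_T\|_2\le(n+1)\sigma_T$ and $\mathbb E\bar Z_T^+\ge c\sigma_T$.*

*Proof.* The first bound follows from (G1). For the second, let $Y_T=\sum_{t\le T}(|h_{0d}(t)|^2-1)$. Diagonalizing gives $Y_T=\sum_j\nu_j(E_j-1)$, with independent unit exponentials $E_j$ and $\sum_j\nu_j^2=\sigma_T^2$. So $\|Y_T\|_2=\sigma_T$ and $\mathbb EY_T^4\le9\sigma_T^4$.

Since
$$\mathbb E\big[|h_{0d}(t')|^2-1\mid h(t)\big]=|\rho(t-t')|^2(|h_{0d}(t)|^2-1),$$
we have $\mathbb E\bar Z_TY_T=\alpha_{0d}\sigma_T^2$. Here $|\alpha_{0d}|=q_0\operatorname{Cov}(S_t,|h_{0d}(t)|^2)\ge c$, because the relay's success probability is a nondecreasing, nonconstant function of $|h_{0d}(t)|$. Hölder's inequality gives
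$$c\sigma_T^2\le\|\bar Z_T\|_1^{1/2}\|\bar Z_T\|_2^{1/2}\|Y_T\|_4.$$
Hence $2\mathbb E\bar Z_T^+=\|\bar Z_T\|_1\ge c\sigma_T$. ∎

**Theorem 1.** *If $F$ has no atoms, the queue is stable for $q_0>q_{0min}$ and unstable for $q_0<q_{0min}$. If $F$ has an atom, it is unstable for all $q_0>q_{0min}$ sufficiently close to $q_{0min}$.*

*Proof.* By the ergodic theorem, $Z_T/T$ converges almost surely. Without atoms, Lemma 1 and (G2) identify the limit as $-\epsilon$, and (4) applies.

With an atom, they give $\mathbb E\bar Z_T^+\ge cT$ for large $T$. Since $\bar Z_T\le(n+1)T$, we get $\mathbb P(\bar Z_T\ge cT/2)\ge c/(2n+2)$. Thus $\mathbb P(M=\infty)>0$ when $\epsilon<c/2$. ∎

### 3.3 The tail of the queue

For a vector $m$ of line-of-sight amplitudes, let $\lambda_0(m)=\mathbb Ea(m+G)$ and $\mu_0(m)=\mathbb Es(m+G)$. These are the rates of the network under Rician fading. They are continuous and depend only on the $|m_\ell|$. The second threshold is
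$$q_{0R}=\sup_m\frac{\lambda_0(m)}{\lambda_0(m)+\mu_0(m)}.\tag{6}$$

**Lemma 2.** *In every network, $q_{0min}<q_{0R}<1$.*

*Proof.* The modulus $|m_{0d}+G_{0d}|$ stochastically dominates $|G_{0d}|$. Counting only slots in which the users are silent gives $\mu_0(m)\ge\pi_0v$. As $\lambda_0(m)\le n$, we get $q_{0R}<1$.

The density of $|m_\ell+G_\ell|^2$ at $y$ is $e^{-y-|m_\ell|^2}\sum_j(|m_\ell|^2y)^j/j!^2$. So the derivative of $\lambda_0(m)$ in $|m_\ell|^2$ at $m=0$ is
$$\mathbb E[a(G)(|G_\ell|^2-1)]=g_\ell\,\partial\lambda_0/\partial g_\ell.$$
By the success probability formula [1, Eq. (1)], $\lambda_0$ is a positive combination of the numbers $e^{-\gamma_0\eta_0/g_{i0}}$. Its coefficients do not change when all the $g_{i0}$ are scaled together. Hence the derivative is positive for some link $i0$. A small $m_{i0}$ then raises $\lambda_0(m)$ and leaves $\mu_0(m)$ unchanged. ∎

**Theorem 2.** *Let $F$ have no atoms and let $q_0>q_{0min}$. The following hold for large $x$.*

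*(a) If $q_0<q_{0R}$, then $\mathbb P(Q>x)\ge\frac14e^{-C/K(1/x)}$.*

*(b) If $F$ has a density, then $\mathbb P(Q>x)\le2\sum_{T>x/n-1}e^{-c/K(1/T)}$.*

*(c) If $F$ has a density, and either it is bounded or $q_0>q_{0R}$, then $\mathbb P(Q>x)\le e^{-cx}$.*

*For $q_0<q_{0R}$, the tail has a geometric bound if and only if $F$ has a bounded density. Under Clarke fading, for every $\omega>0$,*
$$\mathbb P(Q>x)=e^{-\Theta(\sqrt x)}\ \text{ if }q_{0min}<q_0<q_{0R},\qquad \mathbb P(Q>x)\le e^{-cx}\ \text{ if }q_0>q_{0R}.$$

For the upper bounds we split the fading. Suppose that $F$ has a density and fix $\tau\in(0,1)$; if the density is bounded, $\tau=0$ is also allowed. Write $F=F'+F''$, where $F'$ has bounded density and mass $1-\tau$. Realize $h$ as a sum $h'+h''$ of independent processes with these spectra, and put
$$\psi_\tau(m)=\mathbb E\phi(m+\sqrt{1-\tau}\,G),\qquad Z_T''=\sum_{t\le T}\psi_\tau(h''(t)),\qquad Z_T'=Z_T-Z_T''.$$
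Then $Z_T''=\mathbb E[Z_T\mid h'']$. The function $\psi_0(m)=(1-q_0)\lambda_0(m)-q_0\mu_0(m)$ is defined for every $F$.

**Lemma 3.** *For all real $\theta$, $\mathbb Ee^{\theta Z_T'}\le e^{C\theta^2T}$, where $C$ depends only on $n$ and $F'$.*

*Proof.* Since $F'$ has bounded density, $h'(1),\dots,h'(T)$ satisfy (G3) with some $p\ge1$ independent of $T$. Condition on $h''$. Let $f_t(h'(t))$ be the average of $e^{\theta(X_t-\psi_\tau(h''(t)))}$ over the access decisions of slot $t$. Jensen's inequality and Hoeffding's lemma give $\mathbb Ef_t^p\le e^{p^2\theta^2(n+1)^2/8}$. Now apply (G3). ∎

*Proof of Theorem 2.* (a) Choose $m$ with $\psi_0(m)>0$. There are $b>0$ and $\theta\in(0,1)$ such that $\psi_0(um)\ge b$ for all complex $u$ with $1-\theta\le|u|\le1$. Let $T=\lceil2x/b\rceil$, and take an arc $D$ of length $\theta/T$ with $F(D)\ge K(\theta/T)/2$. Subadditivity of $K$ gives $F(D)\ge cK(1/x)$.

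In the spectral representation $h_\ell(t)=\int e^{ity}H_\ell(dy)$, the variables $\zeta_\ell=H_\ell(D)/\sqrt{F(D)}$ are independent standard complex Gaussians. Projecting onto them gives
$$h(t)=\sqrt{F(D)}\,u(t)\,\zeta+\tilde h(t),\qquad u(t)=\frac1{F(D)}\int_De^{ity}F(dy),$$
with $\tilde h$ independent of $\zeta$. For $1\le t\le T$ we have $1-\theta\le|u(t)|\le1$.

Let $\mathbb P'$ be the measure obtained by shifting $\zeta$ by $m/\sqrt{F(D)}$. This adds $u(t)m$ to $h(t)$, so
$$\mathbb E'Z_T=\sum_{t\le T}\psi_0(u(t)m)\ge bT\ge2x.$$
By (G1) and (G2), the variance of $Z_T$ under $\mathbb P'$ is at most $C\sum_{t,t'}|\rho(t-t')|\le CT\sigma_T=o(T^2)$. So $\mathbb P'(Z_T>x)\ge1/2$ for large $x$. By the Cauchy–Schwarz inequality,
$$\tfrac14\le\mathbb P(Z_T>x)\,\mathbb E\Big[\Big(\frac{d\mathbb P'}{d\mathbb P}\Big)^2\Big]=\mathbb P(Z_T>x)\,e^{2|m|^2/F(D)}.$$
With (4), this proves (a).

(b) Let $\Lambda_T\ge1$ be the largest eigenvalue of $(\rho(t-t'))_{t,t'\le T}$. It is the maximum of $\int|P|^2dF$ over $P(y)=\sum_{t\le T}p_te^{ity}$ with $\sum_t|p_t|^2=1$. Following Gallagher [18], divide the circle into $T$ equal arcs. On each arc $D$,
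$$\sup_D|P|^2\le\frac T{2\pi}\int_D|P|^2+2\int_D|PP'|.$$
By Parseval's identity, these bounds sum to at most $(1+4\pi)T$. Hence
$$\Lambda_T\le CTK(1/T).\tag{7}$$

Take $\tau=1/3$. The function $\psi_\tau$ is Lipschitz, being a bounded function convolved with a Gaussian density. The covariance of $h''$ is dominated by that of $h$. So $Z_T''$ is a $C\sqrt{T\Lambda_T}$-Lipschitz function of a standard Gaussian vector, with mean $-\epsilon T$. Lemma 3 and (G5) give
$$\mathbb P(Z_T>0)\le\mathbb P(Z_T'>\epsilon T/2)+\mathbb P(Z_T''>-\epsilon T/2)\le2e^{-cT/\Lambda_T}.$$
The event $M>x-n$ requires $Z_T>0$ for some $T>x/n-1$. Sum over these $T$ and use (4) and (7).

(c) If $q_0>q_{0R}$, then $\sup\psi_0\le-(q_0-q_{0R})\pi_0v<0$. As $\tau\to0$, the law of $\sqrt{1-\tau}\,G$ tends to that of $G$ in total variation, so $\psi_\tau\to\psi_0$ uniformly. For small $\tau$ we therefore have $Z_T''\le-cT$ surely. If the density is bounded, $\tau=0$ gives $Z_T''=-\epsilon T$. In both cases Lemma 3 yields $\mathbb P(Z_T>0)\le e^{-cT}$, and we sum as in (b).

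Finally, if $F$ has no bounded density, then $K(y)/y$ is unbounded. Subadditivity gives $K(y')/y'\ge K(y)/(2y)$ for $y'<y$, so $xK(1/x)\to\infty$. Then (a) excludes every geometric bound. The statement for Clarke fading follows from (2). ∎

### 3.4 The average queue size

**Theorem 3.** *Let $q_0\downarrow q_{0min}$. If $\sum_k|\rho(k)|^2<\infty$, that is, if $F$ has a square-integrable density, then $\overline Q=O(1/\epsilon)$. Otherwise $\epsilon\overline Q\to\infty$. Under Clarke fading,*
$$\overline Q\sim\frac{2\Gamma}{\pi\omega}\,\frac{\ln(1/\epsilon)}{\epsilon},\qquad \Gamma=\sum_\ell\Big(g_\ell\frac{\partial(\lambda_1-\mu)}{\partial g_\ell}\Big)^2\bigg|_{q_0=q_{0min}}>0,$$
*where the derivatives are taken at fixed $q_0$.*

*Proof. Lower bound.* Lemma 1 gives $\mathbb EM\ge c\sigma_T-\epsilon T$. With $T=\lceil\epsilon^{-2}\rceil$ we get $\epsilon\mathbb EM\ge c\sigma_T/\sqrt T-2$, which diverges if $\sum_k|\rho(k)|^2=\infty$.

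*A maximal inequality.* Let $F$ have a density, and split $h$ with $\tau=1/3$. Lemma 3 gives $\|Z_T'\|_4\le C\sqrt T$. Apply (G4) to $Y=\sqrt3\,h''$ and $\Phi(Y)=\sum_{t\le T}(\phi(Y(t))+\epsilon)$. The spectrum of $Y$ is at most $3F$, so (G1) and (1) give
$$\|Z_T''+\epsilon T\|_4\le\|\Phi(Y)\|_2\le3(n+1)\sigma_T.$$
Thus $\|\bar Z_T\|_4\le C\sigma_T$. For $T=2^j$, decomposing $[1,t]$ into dyadic blocks gives
$$\Big\|\max_{t\le T}|\bar Z_t|\Big\|_4\le C\sum_{i=0}^j2^{(j-i)/4}\sigma_{2^i}\le C\sigma_T,\tag{8}$$
because $\sigma_{2^i}\le2^{-(j-i)/2}\sigma_T$. The final bound extends to all $T$, since $\sigma_{2T}\le2\sigma_T$.

*Upper bound.* Take $T=\lceil\epsilon^{-2}\rceil$ in the square-summable case and $T=\lceil\epsilon^{-2}\ln(1/\epsilon)\rceil$ in Clarke's case. In both, $\sigma_{2^jT}^2\le C(1+j)2^j(\epsilon T)^2$. Using $(y-b)^+\le y^4/b^3$, we obtain
$$\mathbb E\sup_{t\ge2^kT}Z_t^+\le\sum_{j\ge k}\frac{\mathbb E\max_{t\le2^{j+1}T}\bar Z_t^4}{(2^j\epsilon T)^3}\le C\epsilon T\sum_{j\ge k}\frac{(1+j)^2}{2^j}.\tag{9}$$
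With (8) and $k=0$, this gives $\mathbb EM\le C\epsilon T$, which settles the square-summable case.

*The constant under Clarke fading.* Write
$$X_t+\epsilon=\sum_\ell\alpha_\ell(|h_\ell(t)|^2-1)+R_t.$$
By (G1) and (5), the covariances of $R$ are $O(|\rho(k)|^4)$, which is summable. So $R$ is negligible on the scale $\sqrt{T\ln T}$.

Let $\chi$ be a nonzero step function of bounded support. Diagonalization gives
$$\sum_t\chi(t/T)(|h_\ell(t)|^2-1)=\sum_j\nu_j(E_j-1).$$
By (7) and (2), $\max_j|\nu_j|=O(\sqrt T)$. Also $\sum_t\chi(t/T)\chi((t+k)/T)=T\int\chi^2+O(1+|k|)$, and this sum vanishes for $|k|>CT$. Hence
$$\sum_j\nu_j^2=\sum_{t,t'}\chi(t/T)\chi(t'/T)|\rho(t-t')|^2\sim\frac2{\pi\omega}T\ln T\int\chi^2.$$

Lyapunov's central limit theorem therefore applies. The links are independent and $T\ln T\sim2(\epsilon T)^2$. So the finite-dimensional laws of $Z_{\lfloor uT\rfloor}/(\epsilon T)$ converge to those of $B(u)-u$, where $B$ is a Brownian motion with variance parameter $4\Gamma/(\pi\omega)$.

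Tightness on bounded intervals follows from $\mathbb E\bar Z_t^4\le Ct^2\ln^2T$ for $t\le CT$. Inequality (8) gives uniform integrability of the maxima, and (9) controls later times. Hence
$$\frac{\mathbb EM}{\epsilon T}\to\mathbb E\sup_{u\ge0}(B(u)-u)=\frac{2\Gamma}{\pi\omega}.$$
Finally, $\Gamma\ge\alpha_{0d}^2>0$. ∎

### 3.5 The throughput

Let $F$ have no atoms and let $q_0>q_{0min}$. The relayed throughput $\lambda(q_0)$ is the upper limit of the expected number of packets forwarded per slot. It equals the aggregate throughput when all $g_{id}=0$.

We write $\langle\cdot\rangle$ for limits of time averages of expectations. They are taken along a sequence of horizons that attains this upper limit and on which all averages used below converge.

Tightness and $Q_t\le nt$ imply $\mathbb EQ_t=o(t)$. Arrivals and departures therefore balance:
$$\lambda(q_0)=\lambda_1+\langle\xi_tA_tI_t\rangle=\mu-\langle\xi_tS_tI_t\rangle,\qquad\langle J_t\rangle=\epsilon.\tag{10}$$
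In particular $\lambda_1\le\lambda(q_0)\le\mu$, so $\lambda(q_0)\to\lambda^*$ as $q_0\downarrow q_{0min}$. The throughput of [1] is thus always recovered at the edge of stability. For uniform $F$ it holds at every stable $q_0$ [1]. The next theorem is the converse.

**Theorem 4.** *Let $F$ be atomless and not uniform, and fix all network parameters except $\eta_d$. For all sufficiently large $\eta_d$ we have $\lambda(1)<\lambda^*$, so the relayed throughput depends on $q_0$. If $g_{0d}\ge2g_{id}$ for all $i$, so does the aggregate throughput.*

*Proof.* Take $q_0=1$, so that $Q_t\le n$. Choose $k\ge1$ with $\varrho=|\rho(k)|>0$. We have $\varrho<1$ because $F$ has no atoms. Let $V_t$ indicate that $g_{0d}|h_{0d}(t)|^2\ge\gamma_d\eta_d$. Then $S_t\le V_t$, with equality if the users are silent. We claim that
$$\langle S_tI_t\rangle\ge c\,\mathbb P(V_0=V_k=1),\tag{11}$$
with $c$ independent of $\eta_d\ge1$.

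Call a slot *good* if the relay would store the packet of user 1 when that user transmits alone and $\eta_d=1$. The same is then true for larger $\eta_d$. By (G1) and (G2), there is $L$ such that $L$ consecutive slots contain a good one with probability at least $1-1/(2n)$.

Condition on a path of $h_{0d}$ with $V_t=V_{t+k}=1$. Let $t_1<\dots<t_n$ be the last $n$ slots in $[0,t)$ with $V=1$. They exist with probability tending to one as $t\to\infty$. Put $t_{n+1}=t$. Goodness is independent of $h_{0d}$, so with probability at least $1/2$ all the windows $(t_j,t_j+L]$, $j\le n$, contain a good slot.

Require in addition that:

- all users are silent in slots $t_1,\dots,t_n$ and $t,\dots,t+k$;
- user 1 alone transmits in the other window slots before $t$.

This constrains a bounded number of slots, so it has probability at least $c$.

On this event $Q_{t_{j+1}}\le\max\{Q_{t_j}-1,1\}$. Indeed, slot $t_j$ removes a packet if there is one. A queue that is still nonempty does not change before $t_{j+1}$. An empty queue receives its next batch before $t_{j+1}$, if at all, inside the window, where the batch has size one. Hence $Q_t\le1$, and then $Q_{t+k}=0$ while $S_{t+k}=1$. This proves (11).

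Now write $h_{0d}(k)=\rho(k)h_{0d}(0)+\sqrt{1-\varrho^2}\,\zeta$, with $\zeta$ an independent standard complex Gaussian. Projecting onto the direction of the first term gives, as $v\to0$,
$$\mathbb P(V_k=1\mid V_0=1)\ge\mathbb P\Big(\operatorname{Re}\zeta\ge\sqrt{\tfrac{1-\varrho}{1+\varrho}\ln\tfrac1v}\Big)=v^{(1-\varrho)/(1+\varrho)+o(1)}.$$
By (10) and (11), $(\mu_0-\lambda(1))/v^2\to\infty$. On the other hand, $\mu_0-\lambda^*\le v^2/\lambda_0$, and $\lambda_0$ is nondecreasing in $\eta_d$. Hence $(\lambda^*-\lambda(1))/v^2\to\infty$.

If $g_{0d}\ge2g_{id}$ for all $i$, the direct throughput is at most $nv^2$. The aggregate throughput at $q_0=1$ is then also below $\lambda^*$, while its lower limit as $q_0\downarrow q_{0min}$ is at least $\lambda^*$. ∎

Under slow fading a loss occurs at every noise level. Put $w=a+s$ and $r=a/w$, with $r=0$ where $w=0$. Thus $r(z)$ is the stability threshold of a channel frozen in state $z$. Define
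$$\Delta(q_0)=\mathbb E\Big[w(G)\min\big\{(q_0-q_{0min})^2,\ (r(G)-q_{0min})^2\big\}\Big].$$
For $q_0>q_{0min}$ this function is nondecreasing. It is positive because, with positive probability, all user–relay links are in outage while $s>0$, and then $r=0$.

**Theorem 5.** *For every network and every $\delta>0$ there is $\rho_0<1$ with the following property. If $F$ is atomless and $|\rho(1)|\ge\rho_0$, then*
$$\lambda(q_0)\le\lambda^*-\Delta(q_0)+\delta\qquad\text{for all }q_0\in(q_{0min},1].$$

*Proof.* Write $p=q_{0min}$ and $\kappa=q_0-p$, so that $\epsilon=\kappa\,\mathbb Ew(G)$. Average the two expressions for $\lambda(q_0)$ in (10) with weights $1-p$ and $p$. The users' decisions in slot $t$ are independent of $\xi_t$, $I_t$ and $h$, so
$$\lambda^*-\lambda(q_0)=\big\langle\xi_tI_t(pS_t-(1-p)A_t)\big\rangle=\big\langle J_t(p-r(h(t)))\big\rangle.$$
With $f=(r-p+\kappa)^+\in[0,2]$, it follows that
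$$\lambda^*-\lambda(q_0)\ge\kappa^2\,\mathbb Ew(G)-\langle J_tf(h(t))\rangle.\tag{12}$$

Consider a block of $L$ slots starting at $t$. Just after a slot with $J>0$, the queue is at most $n$. Summing (3) up to the last such slot in the block gives
$$\sum_{j=0}^{L-1}J_{t+j}\le n+\max_{0\le k\le L}\Big(-\sum_{j<k}X_{t+j}\Big).$$
Split $X_{t+j}$ into $\phi(h(t))$, the difference $\phi(h(t+j))-\phi(h(t))$, and a remainder. Given $h$, the remainders are independent, centered and bounded. By Doob's inequality, their largest absolute partial sum has mean $O(\sqrt L)$.

Multiply by $f(h(t))$ and average over blocks. Since $J_t\le n+1$, we obtain, with $\phi^-=\max\{-\phi,0\}$,
$$\langle J_tf(h(t))\rangle\le\mathbb E[\phi^-(G)f(G)]+\frac C{\sqrt L}+C\max_{j<L}\sum_{\chi\in\{a,s,r\}}\mathbb E|\chi(h(j))-\chi(h(0))|.$$
Here $C$ depends only on $n$.

Choose $L$ so that $C/\sqrt L\le\delta/2$. The triangle inequality in $L^2$, after a phase rotation, gives $1-|\rho(j)|\le j^2(1-|\rho(1)|)$. By (G1), the last term is then at most $\delta/2$ once $|\rho(1)|$ is close to one.

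Finally $\phi=w(r-q_0)$, so $\phi^-f=w\,(\kappa^2-(r-p)^2)^+$. Substituting in (12) proves the theorem. ∎

Theorems 2 and 5 together show that no choice of $q_0$ keeps both the tail and the throughput of [1].

**Corollary.** *Fix a network and let the fading be Clarke's, with $\omega$ sufficiently small. For every $q_0>q_{0min}$, either $\mathbb P(Q>x)=e^{-\Theta(\sqrt x)}$ or $\lambda(q_0)\le\lambda^*-\Delta(q_{0R})/2$.*

**Example.** The loss can be almost total. Take $n=1$, $q_1=1/2$ and $g_{1d}=0$, and give both hops success probability $v$. Then
$$q_{0min}=\tfrac13,\qquad\lambda^*=\tfrac v3,\qquad q_{0R}=\frac1{1+2v}.$$

Let $U_t$ and $V_t$ indicate that the first and second hop are not in outage. Suppose that packets enter the empty queue in successive slots $t<t'$ of this kind. Then $U_t=1$, and $V=1$ in some slot between them. So $[t,t')$ contains either a slot with $U=V=1$ or a change of $U$ from $1$ to $0$. Hence
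$$\langle A_tI_t\rangle\le v^2+\mathbb P(U_0=1,U_1=0)\le2v^2$$
for small $\omega$. For $q_0\ge q_{0R}$ we have $\lambda_1\le v^2$, so (10) gives $\lambda(q_0)\le9v\lambda^*$.

Every $q_0>q_{0min}$ with a geometric tail therefore delivers at most a fraction $9v$ of the aggregate throughput of [1]. This fraction can be made arbitrarily small.

### 3.6 Symmetric users

Let all users have transmission probability $q$ and equal gains, with $g_{1d}>0$ and $\gamma_0=\gamma_d=\gamma$. Put $\beta=g_{0d}/g_{1d}$, $P_0=e^{-\gamma\eta_0/g_{10}}$ and $P_d=e^{-\gamma\eta_d/g_{1d}}$. Averaging [1, Eq. (1)] over the transmitting users gives
$$\lambda_0=nqP_0\Big[\Big(1-q+\frac q{1+\gamma}\Big)^{n-1}-P_d\Big(1-q+\frac q{(1+\gamma)^2}\Big)^{n-1}\Big],\qquad \mu_0=v\Big(1-\frac{q\gamma}{\beta+\gamma}\Big)^n.\tag{13}$$

Let $\pi_1$ be the probability that more than $1+1/\gamma$ users transmit. Then
$$q_{0R}\ge\frac{\pi_1}{\pi_1+\pi_0v},\qquad\text{and, if }\gamma\ge1,\qquad q_{0R}\le\frac{1-\pi_0}{1-\pi_0+\pi_0v}.\tag{14}$$

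For the lower bound, take $m_{i0}=R^i$, $m_{id}=R$ and $m_{0d}=0$ in (6), and let $R\to\infty$. In the limit the relay decodes the transmitting user of highest index. The destination decodes no user when more than $1+1/\gamma$ transmit, and it decodes the relay only when the users are silent. Thus $\liminf\lambda_0(m)\ge\pi_1$ and $\mu_0(m)\to\pi_0v$.

For the upper bound, $\gamma\ge1$ allows at most one stored packet per slot. So $\lambda_0(m)\le1-\pi_0$, while $\mu_0(m)\ge\pi_0v$.

For fixed $q$ and $\beta>1$, (13) and (14) give $q_{0min}\to0$ and $q_{0R}\to1$ as $n\to\infty$. With many users under Clarke fading, the tail is therefore non-geometric on almost the whole stability interval.

## 4. Numerical Results

We evaluate (13) and (14) for the layout of [1]; no simulation is involved. The user–destination, user–relay and relay–destination distances are 130, 60 and 80 m, with path loss exponent 4. The users transmit at 1 mW and the relay at 10 mW, and we take the noise power as $10^{-11}$ W. For $\gamma=1.2$ and $q=0.1$ the thresholds are as follows.

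| Users $n$ | $q_{0min}$ | Interval containing $q_{0R}$ |
|---|---|---|
| 10 | 0.35 | [0.44, 0.67] |
| 20 | 0.39 | [0.84, 0.89] |
| 40 | 0.30 | [0.98, 0.99] |

For instance, with 20 users and $q_0=0.8$, the ratio $\lambda_1/\mu$ is only about $0.16$. Under Clarke fading the queue still has tail $e^{-\Theta(\sqrt x)}$, at every positive Doppler frequency.

## 5. Conclusions

We determined which Doppler spectra preserve the stability condition, the order of the average queue, the geometric tail and the throughput invariance of [1]. Clarke's spectrum preserves only the first. Under it, a second threshold separates stretched exponential from geometric tails. When the fading is slow, operating above that threshold costs relayed throughput.

The results assume independent links with a common spectrum and fixed transmission probabilities. We have not determined the constant in the exponent $\Theta(\sqrt x)$, or the tail at $q_0=q_{0R}$. Relays that adapt to their queue size or to acknowledgements are not covered, and their best tradeoff between throughput and queue size remains open.
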